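\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathrm{Prob}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\ovl}[1]{\overline{#1}}
\newcommand{\eps}{\epsilon}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{The capacity of multi-frequency minority games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many information patterns a population can keep unpredictable in the two-strategy minority game with random information, when each agent has his own trading frequency and learning rate. For arbitrary frequencies, which may depend on the number $N$ of agents, we prove that a variational formula gives the logarithm of this capacity to leading order, provided its value diverges. When the frequencies follow a fixed bounded distribution up to a common factor, we prove the critical line of dynamical mean-field theory above an explicit threshold in the trading volume, and show that it fails below. For deterministic agents the threshold is asymptotically $\frac12\ln N$ orders per round. When the frequencies follow Zipf's law and the decision noise is homogeneous, the capacity is $N^{\theta_c+o(1)}$ with an explicit $\theta_c<1$. With $N^\theta$ patterns, $\theta_c<\theta<1$, the number of patterns biased by at least one order is $N^{x(\theta)+o(1)}$. The exponent $x(\theta)$ stays positive as $\theta\downarrow\theta_c$ for deterministic agents, and tends to zero under strong multiplicative noise.
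\end{abstract}

\section{Introduction}

The minority game (MG) \cite{cz} describes how speculators remove predictability from a market. Its $N$ agents respond to one of $P$ public signals and adapt so as to be on the minority side. If $P$ is small they cancel the mean excess demand on every signal, and the market is informationally efficient. If $P$ is large they cannot. We call the value of $P$ at which efficiency is lost the \emph{capacity} of the population. Replica and generating-functional calculations \cite{cmz,hc,chs} locate it at $\alpha_cN$, with $\alpha_c\simeq0.3374$ in the standard model.

Real traders are not all present at every round. Marsili and Piai \cite{mp} therefore introduced the colored minority game (CMG), where agent $i$ trades with frequency $f_i$. They asked whether a wide spread of time scales changes the transition. Their static solution, and the dynamical solution of De Martino \cite{dm}, which includes heterogeneous learning rates, both indicate that it only moves the critical point. The two critical lines do not agree, as noted in \cite{dm}. Other kinds of heterogeneous time scales are studied in \cite{mcz}.

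The calculations of \cite{mp,dm} are not rigorous, and they keep the frequency distribution fixed as $N\to\infty$. Even an occasional trader then acts on infinitely many patterns, and the volume per round is proportional to $N$. This leaves out thin markets. It also leaves out Zipf's law $f_i\propto1/i$, for which every decade of time scales carries the same volume. Zipf's law has been reported as a rough description of the activity of investors over about three decades \cite{tlpm}.

Here we treat arbitrary frequencies and learning rates, with any dependence on $N$ and on each other. We first state a variational formula that gives the logarithm of the capacity to leading order whenever its value diverges (Sec.~2), and prove its two halves (Secs.~3 and~4). For a fixed bounded distribution of frequencies, scaled by a common factor, we then obtain the capacity with its constant (Sec.~5). The critical line of \cite{dm} is exact if the volume exceeds a logarithmic threshold, and below that threshold there is no efficient phase at any $\alpha=P/N>0$. For Zipf's law the mean-field description fails (Sec.~6). The capacity grows with a nontrivial power of $N$, and for deterministic agents the exponent that counts predictable patterns jumps at the transition. Sec.~7 collects our conclusions.

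Mathematically, the question is whether a sum of random segments contains the origin. The closest rigorous results concern Gaussian matrices \cite{gordon,toh}, universality for dense matrices \cite{ot,tikh}, and the equivalence of sparse and dense free energies \cite{km}. We use Gaussian comparison and the method of \cite{km} for one step of Sec.~5, and the dense case of that section is close to \cite{ot}. Those results do not detect an obstruction carried by a vanishing fraction of the patterns, which is what limits thin and Zipf markets.

\section{CMG with arbitrary frequencies and learning rates}

Agent $i$ has a frequency $f_i\in(0,1]$ and two strategies $a_{i1},a_{i2}\in\{-1,0,1\}^P$. All entries $a_{ig}^\mu$ are independent and quenched, and each takes the values $+1$ and $-1$ with probability $f_i/2$. We put
\[
\omega_i=\frac{a_{i1}+a_{i2}}2,\qquad \xi_i=\frac{a_{i1}-a_{i2}}2,\qquad \Omega=\sum_i\omega_i,\qquad V=\sum_if_i,
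\]
and call $V$ the volume per round.

At round $n$ the agents choose $s_i(n)=\pm1$. A uniformly random pattern $\mu(n)$ is drawn independently of these choices and of the past. The total bid and the preferences obey
\begin{equation}\label{dyn}
A(n)=\Omega^{\mu(n)}+\sum_is_i(n)\xi_i^{\mu(n)},\qquad y_i(n+1)=y_i(n)-\xi_i^{\mu(n)}A(n).
\end{equation}
In the batch game the update is averaged over $\mu(n)$. Given the past, $s_i(n)$ has mean $\bar s_i(y_i(n))$. We assume only that, for some $h_i\in[0,1]$,
\[
|\bar s_i|\le h_i,\qquad \bar s_i(y)\to\pm h_i\quad(y\to\pm\infty).
\]
This covers the three rules of \cite{dm}. Deterministic choice, $\bar s_i=\sign y$, and additive noise, $\bar s_i=\tanh(\Gamma_iy)$ with $\Gamma_i>0$, have $h_i=1$. Multiplicative noise, $\bar s_i=\tanh\Gamma_i\,\sign y$, has $h_i=\tanh\Gamma_i$. A \emph{population} is a deterministic list $(f_i,h_i)_{i\le N}$.

Let $Z$ be the convex set of vectors $\mathbf A(m)=\Omega+\sum_im_i\xi_i$ with $|m_i|\le h_i$, and let $\mathbf A_*$ be its point of least Euclidean norm $|\cdot|$. That the dynamics minimizes predictability is a basic idea of \cite{cmz}. We prove the version we need by Blackwell's approachability argument \cite{black}.

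\begin{lemma}\label{lem:dyn}
For all strategies and initial preferences, in the on-line and in the batch game, the time average $\langle A|\mu\rangle$ of the bid on pattern $\mu$ exists and equals $\mathbf A_*^\mu$ almost surely.
\end{lemma}

\begin{proof}
Let $U(n)=P\sum_{l<n}A(l)e_{\mu(l)}$, where $e_\mu$ is a unit vector. In the batch game let $U(n)=\sum_{l<n}\mathbf A(s(l))$. Then $y_i(n)=y_i(0)-\xi_i\cdot U(n)/P$. The increments of $U$ are bounded and have conditional mean $\mathbf A(m(n))$, where $m_i(n)=\bar s_i(y_i(n))$.

Since $|U(n)|=O(n)$, we have $m_i(n)\,\xi_i\cdot U(n)=-h_i|\xi_i\cdot U(n)|+o(n)$ uniformly over trajectories. Hence $U(n)\cdot[\mathbf A(m(n))-\mathbf A_*]\le o(n)$. By convexity, $\mathbf A_*\cdot[\mathbf A(m(n))-\mathbf A_*]\ge0$. So the increments of $|U(n)-n\mathbf A_*|^2$ are $O(n)$ and have conditional mean at most $o(n)$. Their martingale part sums to $o(n^2)$ almost surely, and $U(n)/n\to\mathbf A_*$. Finally, each pattern occurs with frequency $1/P$.
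\end{proof}

The game is \emph{efficient} if $\langle A|\mu\rangle=0$ for all $\mu$, that is, if $0\in Z$. The support function of $Z$ is
\[
F(u)=\max_{z\in Z}u\cdot z=\Omega\cdot u+\Xi(u),\qquad \Xi(u)=\sum_ih_i|\xi_i\cdot u|.
\]
Efficiency is equivalent to $F\ge0$ on $\mathbb R^P$, and in general
\begin{equation}\label{dual}
F(-\mathbf A_*)=-|\mathbf A_*|^2 .
\end{equation}

Suppose that the agents try to push the bid upwards on $k$ given patterns. An agent with $kf_i\ll1$ typically meets at most one of them and can devote his choice to it. An agent with $kf_i\gg1$ has a single choice for about $kf_i$ entries of random sign, so his effect is reduced by a factor $\sqrt{kf_i}$. For real $k\ge1$ we therefore define
\[
w_i(k)=h_i\min\{1,(kf_i)^{-1/2}\},\qquad X_k^\mu=\sum_i\big[\omega_i^\mu+w_i(k)|\xi_i^\mu|\big].
\]
A pattern resists the push if $X_k^\mu<0$. The Chernoff exponent of this event is
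\[
I(k)=\sup_{\lambda\ge0}\psi_k(\lambda),\qquad \psi_k(\lambda)=-\ln\E e^{-\lambda X_k^\mu}=-\sum_i\ln\phi_i ,
\]
where, with $w_i=w_i(k)$,
\begin{equation}\label{phi}
\phi_i=(1-f_i)^2+f_i(1-f_i)\big[e^{-\lambda(1+w_i)/2}+e^{\lambda(1-w_i)/2}\big]+\tfrac12f_i^2\big[\cosh\lambda+e^{-\lambda w_i}\big].
\end{equation}
One expects $k$ resisting patterns as soon as $Pe^{-I(k)}>k$. On very few patterns, however, all agents may be able to stay silent. This leads to a lower cutoff $k_0$, and we set
\begin{equation}\label{Lambda}
\Lambda=\inf_{k\ge k_0}\big[\ln k+I(k)\big],\qquad
\frac1{k_0}=\min\Big\{1,\Big(\sum_if_i^2\Big)^{1/2}+\sum_{i:\,h_i<1}f_i\Big\}.
\end{equation}
We write w.h.p.\ for ``with probability tending to one over the strategies''.

\begin{theorem}\label{thm:main}
Consider any sequence of populations with $\Lambda\to\infty$, and fix $\eps\in(0,1)$. The game is efficient w.h.p.\ if $\ln P\le(1-\eps)\Lambda$. It is inefficient w.h.p.\ if $\ln P\ge(1+\eps)\Lambda$.
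\end{theorem}

The rest of this section collects tools. In the proofs $P\to\infty$, and
\[
L=\ln P,\qquad M=L+\sqrt{VL},\qquad W(k)=\sum_if_iw_i(k).
\]
Positive constants $c,C$ may depend on fixed parameters such as $\eps$. For integer $k\ge0$, $\|u\|_{[k]}$ is the sum of the $k$ largest $|u^\mu|$, and equals $\|u\|_1$ if $k\ge P$. Bernstein's inequality gives $\|\Omega\|_\infty\le CM$ w.h.p.\ and $\E\|\sum_ih_i\xi_i\|_\infty\le CM$.

Agent $i$ is \emph{active} on $\mu$ if one of his two entries there is nonzero, which has probability at most $2f_i$. His term $X_{k,i}$ in $X_k^\mu$ lies in $[-1,1]$. It vanishes if he is inactive, and is nonpositive if neither entry is $+1$. Thus $\phi_i\ge(1-f_i/2)^2\ge1/4$, and
\begin{equation}\label{basic}
I(k)\le V+\sum_if_i^2,\qquad \E\big[e^{-\lambda X_k^\mu};E_i\big]\le4e^\lambda\,\prob(E_i)\,e^{-\psi_k(\lambda)}
\end{equation}
for every event $E_i$ determined by these two entries. The variance of $X_{k,i}$ lies between $f_i/2$ and $2f_i$, and tilting by $e^{-\lambda X_{k,i}}$ changes it by a factor at most $e^{2\lambda}$. Also $f_i/2\le\E|\xi_i^\mu|\le f_i$. Therefore
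\begin{equation}\label{conc}
\psi_k'(0)\ge W(k)/2,\qquad \tfrac12e^{-2\lambda}V\le-\psi_k''(\lambda)\le2e^{2\lambda}V .
\end{equation}
For $\lambda\ge1$ the last bracket of \eqref{phi} is increasing, so only the term $e^{-\lambda(1+w_i)/2}$ decreases. Since $\phi_i\ge1/4$,
\begin{equation}\label{trunc}
I(k)\le\max_{0\le\lambda\le T}\psi_k(\lambda)+4Ve^{-T/2}\qquad(T\ge1).
\end{equation}

\begin{lemma}\label{lem:lambda}
For each $\eps>0$ there is $C_\eps$ such that, for every $k$, some $\lambda\in[0,C_\eps L/M]$ satisfies $\psi_k(\lambda)\ge\min\{I(k),3L\}-\eps L$.
\end{lemma}

\begin{proof}
Let $\lambda_1=10\sqrt{L/V}$. Suppose first that $\lambda_1\le1$, so that $\lambda_1\le CL/M$. If $\psi_k'(\lambda_1)\ge0$, then \eqref{conc} gives $\psi_k(\lambda_1)\ge V\lambda_1^2/(4e^2)\ge3L$. Otherwise the supremum is attained in $[0,\lambda_1]$. If $\lambda_1>1$, then $V$ and $M$ are at most $100L$, and we use \eqref{trunc} with a large constant $T$.
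\end{proof}

For a set $\cR$ of agents, $\Omega_\cR$, $\Xi_\cR$ and $W_\cR$ denote the sums restricted to $\cR$.

\begin{lemma}\label{lem:sym}
For all integers $k\ge1$,
\begin{equation}\label{mean}
\E\,\Xi_\cR(u)\ge cW_\cR(k)\|u\|_{[k]} .
\end{equation}
If $\Phi$ is a bounded function on a bounded set $T\subset\mathbb R^P$, independent of the agents in $\cR$, then
\begin{equation}\label{contr}
\E\sup_{u\in T}\big[\Phi(u)+\E\,\Xi_\cR(u)-\Xi_\cR(u)\big]\le\E\sup_{u\in T}\Big[\Phi(u)-2\sum_{i\in\cR}h_i\,\xi_i\cdot u\Big].
\end{equation}
\end{lemma}

\begin{proof}
The function $\E|\xi_i\cdot u|$ is convex and invariant under permutations and sign changes of the components. It is therefore at least $k^{-1}\|u\|_{[k]}\,\E|Y|$, where $Y=\sum_{\mu\le k}\xi_i^\mu$. If $k>P$, we first pad $u$ with zeros. Now
\begin{equation}\label{holder}
\E|Y|\ge(\E Y^2)^{3/2}(\E Y^4)^{-1/2},
\end{equation}
with $\E Y^2=kf_i/2$ and $\E Y^4\le\E Y^2+3(\E Y^2)^2$. This gives \eqref{mean}.

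For \eqref{contr}, symmetrization with independent random signs $\varepsilon_i$ bounds the left side by $\E\sup[\Phi+2\sum\varepsilon_ih_i|\xi_i\cdot u|]$. The contraction principle \cite{lt,mz} states that
\[
\E\sup_T\Big[\Phi+\sum\varepsilon_i|z_i\cdot u|\Big]\le\E\sup_T\Big[\Phi+\sum\varepsilon_i\,z_i\cdot u\Big]
\]
for fixed $\Phi$ and fixed vectors $z_i$. It remains to note that $\varepsilon_i\xi_i$ has the law of $-\xi_i$.
\end{proof}

\section{The efficient phase}

We must bound $F(u)$ from below for all $u$ at once. We go through the patterns in order of decreasing $|u^\mu|$ and let each sufficiently slow agent serve the first pattern he meets. Counting repeated neighbours along such an ordering is an idea from the theory of expander matrices \cite{bgiks}. Here the set of available agents has to shrink as the ordering proceeds.

Fix $\eps\in(0,1/5)$, and put $\eta=P^{-\eps}$ and $\delta=\eps/(4C_\eps)$. Let $K$ be the least positive integer with $W(K)\le ML^3$. By Bernstein's inequality, w.h.p.
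\begin{equation}\label{deg}
\sum_iw_i(K)|\xi_i^\mu|\le2ML^3\quad\text{for all }\mu .
\end{equation}
Agent $i$ is \emph{slow at scale $j$} if $f_i\le\eta/\max\{j,K\}$. Given an ordering $\mu_1,\dots,\mu_P$ of the patterns, he is \emph{recruited at step $j$} if he is slow at scale $j$ and $j$ is the first index with $\xi_i^{\mu_j}\ne0$. Let $R_j$ be the sum of $h_i|\xi_i^{\mu_j}|$ over the agents recruited before step $j$.

\begin{lemma}\label{lem:coll}
W.h.p., $\sum_{j\le k}R_j\le6Mk/(\eps L)$ for all orderings and all $k\le P$.
\end{lemma}

\begin{proof}
Fix $\mu_1,\dots,\mu_k$ and reveal their entries one pattern at a time. An agent recruited at step $l$ has $f_i\le\eta/l$, $w_i(K)=h_i$ and $|\xi_i^{\mu_l}|\ge1/2$. As long as the revealed patterns satisfy \eqref{deg}, the recruited agents therefore have
\[
\sum h_if_i\le4ML^3\sum_{l\le P}\frac\eta l\le M\sqrt\eta
\]
for large $P$. With $t=\eps L/2$, the conditional mean of $e^{tR_j}$ is then at most $\exp(e^t\sum h_if_i)\le e^M$. So the probability that \eqref{deg} holds and $\sum_{j\le k}R_j>3Mk/t$ is at most $e^{-2Mk}\le P^{-2k}$. Sum over the at most $P^k$ choices of $\mu_1,\dots,\mu_k$, and over $k$.
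\end{proof}

Let $1\le k_1\le k_2\le\infty$, and suppose that
\begin{equation}\label{hyp}
\ln k+I(k)\ge(1+5\eps)L\qquad\text{for }k_1\le k\le k_2 .
\end{equation}
Put $\kappa=\lfloor\eta^2k_1\rfloor$. Call $u$ \emph{admissible} if it has at most $\eta^2k_2$ nonzero components.

\begin{proposition}\label{prop:A}
Under \eqref{hyp}, w.h.p.\ every admissible $u$ satisfies
\[
F(u)\ge2\delta M\|u\|_1-CM\|u\|_{[\kappa]} .
\]
If $\kappa<K$, the last term can be dropped.
\end{proposition}

\begin{proof}
Order the patterns by decreasing $|u^\mu|$, and let $\sigma_j=\pm1$ be the sign of $u^{\mu_j}$. Set $m_i=h_i\sigma_j\sign\xi_i^{\mu_j}$ if $i$ is recruited at step $j$, and $m_i=0$ if he is never recruited. Let $Y_j^\mu$ be the sum of $h_i|\xi_i^\mu|$ over the agents slow at scale $j$. Every agent contributing to $Y_j^{\mu_j}$ is recruited at step $j$ or earlier, so
\[
\sigma_j\mathbf A^{\mu_j}(m)\ge\sigma_j\Omega^{\mu_j}+Y_j^{\mu_j}-2R_j .
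\]
Let $B_k$ be the sum of the right sides over $j\le k$. Summation by parts, with $u^{\mu_{P+1}}=0$, gives
\begin{equation}\label{abel}
F(u)\ge u\cdot\mathbf A(m)\ge\sum_k\big(|u^{\mu_k}|-|u^{\mu_{k+1}}|\big)B_k .
\end{equation}
By Lemma~\ref{lem:coll} and the bound on $\Omega$, we have $B_k\ge-CMk$ for all $k$.

Let $\bar\kappa=\max\{\kappa,K-1\}$, and take $\bar\kappa<k\le\min\{P,\eta^2k_2\}$. Then $k'=k/\eta^2$ lies in $[k_1,k_2]$. An agent who is not slow at scale $k$ has $kf_i>\eta$, and hence $w_i(k')\le\sqrt\eta\,w_i(k)\le\sqrt\eta\,w_i(K)$. By \eqref{deg}, for $j\le k$,
\[
Y_j^\mu\ge Y_k^\mu\ge\sum_iw_i(k')|\xi_i^\mu|-o(M).
\]
Together with Lemma~\ref{lem:coll}, this yields
\begin{equation}\label{Bk}
B_k\ge\sum_{j\le k}\Big[\sigma_j\Omega^{\mu_j}+\sum_iw_i(k')|\xi_i^{\mu_j}|\Big]-o(M)k .
\end{equation}
For a fixed set of $k$ signed patterns, the brackets are independent copies of $X_{k'}^\mu$. By \eqref{hyp}, $I(k')\ge\ln(P/k)+3\eps L$. Lemma~\ref{lem:lambda} then provides $\lambda$ with $4\delta M\lambda\le\eps L$ and $\psi_{k'}(\lambda)\ge\ln(P/k)+2\eps L$. The probability that the sum in \eqref{Bk} is below $4\delta Mk$ for some signed set is thus at most
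\[
(2eP/k)^k\,e^{k[4\delta M\lambda-\psi_{k'}(\lambda)]}\le(2e\eta)^k .
\]
These bounds sum to $o(1)$. So w.h.p.\ $B_k\ge3\delta Mk$ for all such $k$, all orderings and all signs. By \eqref{abel}, every admissible $u$ has
\begin{equation}\label{sparse}
F(u)\ge3\delta M\|u\|_1-CM\|u\|_{[\bar\kappa]} .
\end{equation}

This proves the claim if $\kappa\ge K$ or $K=1$. Otherwise $\bar\kappa=K-1\ge1$ and $W(K-1)>ML^3$. Apply \eqref{contr} to all agents, with $\Phi=0$ and $T$ the unit ball of $\|\cdot\|_1$. Its right side is at most $CM$. Markov's inequality, \eqref{mean} and the bound on $\Omega$ show that w.h.p.
\begin{equation}\label{dense}
F(u)\ge cML^3\|u\|_{[K-1]}-ML\|u\|_1\quad\text{for all }u .
\end{equation}
Adding $1-L^{-2}$ times \eqref{sparse} to $L^{-2}$ times \eqref{dense} completes the proof.
\end{proof}

Sets of at most $\kappa$ patterns need a different argument, because some patterns may leave the agents no margin at all. Such patterns are cleared by silence.

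\begin{proposition}\label{prop:B}
Suppose that \eqref{hyp} holds with $k_1=k_0$. W.h.p.\ there is a set $S_0$ of patterns such that:
\begin{itemize}
\item[(i)] $F(u)\ge2\delta M\|u\|_1$ for every admissible $u$ vanishing on $S_0$;
\item[(ii)] if $F(u)\ge2\lceil1/\eps\rceil\|u\|_1$ for every $u$ vanishing on $S_0$, the game is efficient.
\end{itemize}
\end{proposition}

\begin{proof}
If $\kappa<K$, take $S_0=\emptyset$. Otherwise $k_0>1$, so all $f_i\le1/k_0$. Then $w_i(k_0)=h_i$, and every agent is slow at scale $\kappa$. Let
\[
S_0=\{\mu:\ \min\{F(e_\mu),F(-e_\mu)\}<4\delta M\}.
\]
For $j\le\kappa$ we have $\sigma_j\Omega^{\mu_j}+Y_j^{\mu_j}=F(\sigma_je_{\mu_j})$. If $u$ vanishes on $S_0$, the bound $B_k\ge3\delta Mk$ therefore also holds for every $k\le\kappa$ that contributes to \eqref{abel}. This proves (i).

The variables $F(\pm e_\mu)$ have the law of $X_{k_0}^\mu$. Lemma~\ref{lem:lambda} gives $\lambda\le C_\eps L/M$ with $\psi_{k_0}(\lambda)\ge\ln(P/k_0)+4\eps L$. By \eqref{basic},
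\[
\sum_\mu\prob(\mu\in S_0,\ i\text{ active on }\mu)\le p_i:=Cf_ik_0\eta^3 .
\]
If both entries of $i$ are required to be nonzero, the bound becomes $f_ip_i$. By the definition of $k_0$, the sums $\sum_ip_i^2$, $\sum_{h_i<1}p_i$ and $\sum_if_ip_i$ are all $O(\eta^3)$.

Let $\mathcal B$ be the set of agents active on some pattern of $S_0$. Distinct patterns are independent. It follows that w.h.p.\ every $i\in\mathcal B$ has $h_i=1$ and exactly one nonzero entry on $S_0$, and that $\sum_{\mathcal B}f_i\le\eta^2$.

For fixed $\mu$, the set of agents active on $S_0\setminus\{\mu\}$ is independent of the entries on $\mu$. If its total frequency is at most $\eta^2$, the probability that at least $\lceil1/\eps\rceil$ of its members are active on $\mu$ is at most $(2\eta^2)^{\lceil1/\eps\rceil}=O(P^{-2})$. So w.h.p.\ fewer than $\lceil1/\eps\rceil$ agents of $\mathcal B$ are active on each $\mu\notin S_0$.

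For $i\in\mathcal B$, fix $m_i=\pm1$ so as to select the strategy that vanishes on $S_0$. This defines a convex subset of $Z$ whose points all vanish on $S_0$. At any $u$ vanishing on $S_0$, its support function is at least
\[
F(u)-2\sum_{i\in\mathcal B}|\xi_i\cdot u|\ge F(u)-2\lceil1/\eps\rceil\|u\|_1 .
\]
If this is always nonnegative, the subset contains the origin. This proves (ii).
\end{proof}

Deleting patterns preserves efficiency. For the first half of Theorem~\ref{thm:main} we may therefore take $P$ as large as allowed, so that $P\to\infty$. Then \eqref{hyp} holds, with a smaller $\eps$, for $k_1=k_0$ and $k_2=\infty$. Since $M\to\infty$, Proposition~\ref{prop:B} gives efficiency.

\section{The inefficient phase}

The second half of Theorem~\ref{thm:main} follows from the next statement.

\begin{proposition}\label{prop:C}
Fix $\eps>0$ and let $P\to\infty$. If $\ln k+I(k)\le(1-\eps)L$ for some $k\ge k_0$, the game is inefficient w.h.p.
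\end{proposition}

We use the usual change of measure. Let $X$ be a bounded random variable and $\psi(\lambda)=-\ln\E e^{-\lambda X}$. Suppose that $\psi'(\lambda)=-2b<0$ and $-\psi''(\lambda)\le b^2/2$ at some $\lambda\ge0$. By Chebyshev's inequality, the law tilted by $e^{-\lambda X}$ gives mass at least $1/2$ to $[-3b,-b]$. Hence
\begin{equation}\label{tilt}
\prob(X\le-b)\ge\tfrac12e^{-\psi(\lambda)-3\lambda b}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:C}]
Let
\[
\nu=\sum_i\E(X_{k,i})_-=\sum_i\big[\tfrac12f_i(1-f_i)(1-w_i)+\tfrac14f_i^2\big].
\]
Passing to subsequences, we may assume one of three cases: (a) $V/L\to\infty$; (b) $V=O(L)$ and $\nu\ge cL$; (c) $V=O(L)$ and $\nu=o(L)$.

\emph{Cases (a) and (b).} We first find $\lambda\le CL/M$ with $\psi_k'(\lambda)\le-cM$. In case (a), $I(k)<3L$ forces $\psi_k'(\lambda_1)<0$, with $\lambda_1$ as in Lemma~\ref{lem:lambda}. By \eqref{conc}, $2\lambda_1$ will do. In case (b), the tilted mean of $(X_{k,i})_+$ is at most $8f_i/(e\lambda)$, because $\phi_i\ge1/4$. Tilting can only increase the mean of $(X_{k,i})_-$. Thus $\psi_k'(\lambda)\le3V/\lambda-\nu$, and a large constant $\lambda$ will do.

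Put $b=ML^{-1/4}$, so that $V=o(b^2)$. Since $\psi_k'(0)\ge0$, there is $\lambda\le CL/M$ with $\psi_k'(\lambda)=-2b$. By \eqref{conc} and \eqref{tilt},
\[
p:=\prob(X_k^\mu\le-b)\ge e^{-\psi_k(\lambda)}P^{-o(1)},\qquad Pp\ge kP^{\eps-o(1)} .
\]
The set $S=\{\mu:X_k^\mu\le-b\}$ has at least $Pp/2$ elements w.h.p. Agents with $kf_i\le1$ have $w_i=h_i$, so the indicator of $S$ satisfies
\begin{equation}\label{cert}
F(1_S)\le-b|S|+\sum_{i:\,kf_i>1}h_i|\xi_i\cdot1_S| .
\end{equation}
Exchanging $a_{i1}^\mu$ and $a_{i2}^\mu$ reverses $\xi_i^\mu$ and preserves $X_k^\mu$. Hence $\xi_i\cdot1_S$ is a sum of $P$ independent centered terms. By \eqref{basic}, its variance is at most $CPf_ie^{-\psi_k(\lambda)}\le P^{1+o(1)}pf_i$. The last sum in \eqref{cert} therefore has mean at most $P^{o(1)}\sqrt{kPp}\;W(k)$.

By \eqref{conc}, $L\ge\psi_k(L/M)\ge LW(k)/(2M)-CL$, so $W(k)\le CM$. The mean is thus $o(bPp)$, and $F(1_S)<0$ w.h.p.

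\emph{Case (c).} Here $\sum f_i^2\le4\nu=o(L)$. For every fixed $\lambda$,
\[
\phi_i\le1-f_i(1-f_i)(1-e^{-\lambda/2})+e^\lambda\,\E(X_{k,i})_- ,
\]
and consequently $I(k)\ge V-o(L)$. A pattern has no entry equal to $-1$ with probability $\prod_i(1-f_i/2)^2\ge e^{-V-o(L)}$. So w.h.p.\ at least $n=\lceil k_0P^{\eps/2}\rceil$ patterns have this property. Condition on which patterns have it, and let $S$ consist of the first $n$. The entries on $S$ are independent and nonnegative, and each equals $1$ with probability at least $f_i/2$.

Suppose that some agent has both strategies nonzero on $S$, or has $h_i<1$ and one strategy nonzero on $S$. Then $\sum_{\mu\in S}\mathbf A^\mu(m)>0$ for all $m$, and the game is inefficient. If $n\max_if_i\to\infty$, the most frequent trader is such an agent w.h.p. If $n\max_if_i$ stays bounded, these independent events have probabilities summing to at least
\[
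c\Big[n^2\sum_if_i^2+n\sum_{h_i<1}f_i\Big].
\]
This diverges because $n/k_0\to\infty$, so one of the events occurs w.h.p. A further passage to subsequences completes the proof.
\end{proof}

\section{Fixed frequency distribution and thin markets}

Let $f_i=\rho\varphi_i$, where $\rho=\rho_N\in(0,1]$ and $\varphi_i\in(0,1]$. Assume that the empirical law of $(\varphi_i,h_i)$ converges weakly to the law of a pair $(\varphi,h)$ with $\ovl{\varphi h}>0$. An overline denotes the average over this pair and an independent standard Gaussian $z$. The setting of \cite{dm} is $\rho=1$ with $\varphi$ and $h$ independent. Define
\begin{equation}\label{ac}
\alpha_c=\sup_m\frac{\big(\ovl{\sqrt\varphi\,z\,m}\big)^2}{\ovl{\varphi(1+m^2)}},
\end{equation}
where $m$ ranges over measurable functions of $(\varphi,h,z)$ with $|m|\le h$.

\begin{theorem}\label{thm:mf}
In this setting, suppose that $V\to\infty$, $P/N\to\alpha\in(0,\infty)$, and
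\[
[\ln k_0+I(1)]/\ln N\to\tau\in[0,\infty].
\]
The game is efficient w.h.p.\ if $\alpha<\alpha_c$ and $\tau>1$. It is inefficient w.h.p.\ if $\alpha>\alpha_c$ or $\tau<1$.

If $V/\ln N\to\infty$, then $\tau=\infty$. If all $h_i=1$ and $V/\ln N\to v<\infty$, then $\tau=v+\frac12$.
\end{theorem}

We first identify \eqref{ac}. The quantity
\[
\Delta(\alpha)=\inf_m\Big[\big(\alpha\,\ovl{\varphi(1+m^2)}\big)^{1/2}-\ovl{\sqrt\varphi\,z\,m}\Big]
\]
has the sign of $\alpha-\alpha_c$. Writing $\sqrt{\alpha y}=\min_{\lambda>0}(\lambda y+\alpha/\lambda)/2$, we get
\begin{equation}\label{Delta}
\Delta(\alpha)=\min_{\lambda>0}\Big\{\frac\alpha{2\lambda}+\ovl{\min_{|m|\le h}\big[\tfrac12\lambda\varphi(1+m^2)-\sqrt\varphi\,zm\big]}\Big\}.
\end{equation}
The optimal $m$ is $z/(\lambda\sqrt\varphi)$ truncated to $[-h,h]$. Setting $\Delta=0$ and integrating by parts in $z$ gives
\[
\alpha_c=\lambda^2\,\ovl{\varphi(1+m^2)}=\ovl{\erf\big(\lambda h\sqrt{\varphi/2}\big)} .
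\]
These are the critical equations of \cite{dm}, now for any joint law of frequencies and learning rates. In \cite{mp} the error function contains the frequency instead of its square root. Theorem~\ref{thm:mf} settles the discrepancy in favour of \cite{dm}.

The proof needs a slightly modified system. Let $\cR$ be a deterministic set of at most $\gamma N$ agents. Replace the contribution of each $i\in\cR$ to $\mathbf A(m)$ by $d_i\omega_i+d_i'\xi_i$, with fixed $d_i,d_i'\in[-4,4]$, and call the result $\tilde{\mathbf A}(m)$. With $\ell(y)=\sqrt{1+y^2}-1$, put
\[
\mathcal E=\min_m\sum_\mu\ell\big(\tilde{\mathbf A}^\mu(m)/\sqrt V\big),
\]
and let $r$ be the value of $\tilde{\mathbf A}(m)$ at the minimum.

\begin{lemma}\label{lem:approx}
For all $t\ge0$ and all $\mu$,
\begin{equation}\label{tail}
\prob(|r^\mu|\ge t)\le2e^{-ct^2/(V+t)} .
\end{equation}
If $\alpha<\alpha_c$ and $\gamma$ is small enough, then $\E|r|^2=o(PV)$. If $\alpha>\alpha_c$ and $\cR=\emptyset$, then $\mathcal E\ge cP$ w.h.p.
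\end{lemma}

\begin{proof}
Let $\mathcal E_\mu$ and $m^{(\mu)}$ be the minimum and a minimizer when pattern $\mu$ is omitted. Then
\[
\ell(r^\mu/\sqrt V)\le\mathcal E-\mathcal E_\mu\le\ell\big(\tilde{\mathbf A}^\mu(m^{(\mu)})/\sqrt V\big).
\]
Since $m^{(\mu)}$ is independent of the entries on $\mu$, Bernstein's inequality gives \eqref{tail}, and the Efron--Stein inequality gives $\operatorname{Var}\mathcal E\le CP$. By \eqref{tail}, $r^\mu/\sqrt V$ has bounded fourth moment. So along any subsequence, $\E\mathcal E=o(P)$ is equivalent to $\E|r|^2=o(PV)$. All this also holds if each $a_{ig}^\mu$ is replaced by a centered Gaussian of variance $f_i$.

This replacement changes $\E\mathcal E$ by $o(P)$, by Lindeberg's method as used in \cite{km}. For an integer $\beta\ge1$, restrict each $m_i$ to $2\beta+1$ equally spaced points of $[-h_i,h_i]$, and let
\[
\mathcal E^\beta=-\beta^{-1}\ln\sum_m\exp\Big[-\beta\sum_\mu\ell\big(\tilde{\mathbf A}^\mu(m)/\sqrt V\big)\Big].
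\]
Independent unbiased rounding of a minimizer to this grid changes each $\tilde{\mathbf A}^\mu$ by at most $\sqrt V/\beta$ in mean absolute value. Thus $|\E\mathcal E-\E\mathcal E^\beta|\le[P+N\ln(2\beta+1)]/\beta$ in both models. The third derivative of $\mathcal E^\beta$ in any one entry is bounded by $C_\beta V^{-3/2}$. The third absolute moment of $a_{ig}^\mu$ is at most $2f_i$ in both models. Replacing the entries one at a time therefore changes $\E\mathcal E^\beta$ by at most $C_\beta P/\sqrt V=o(P)$. Now let $\beta\to\infty$.

In the Gaussian model $\tilde{\mathbf A}(m)=\mathsf G\,\mathbf x(m)$. Here $\mathsf G$ is a $P\times2N$ standard Gaussian matrix, and $\mathbf x(m)$ has components $\sqrt{f_i/2}\,(1,m_i)$, or $\sqrt{f_i/2}\,(d_i,d_i')$ for $i\in\cR$. These vectors form a compact convex set. Put
\[
D=\min_m|\mathsf G\,\mathbf x(m)|,\qquad D'=\min_m\big[\,|\mathbf g|\,|\mathbf x(m)|-\mathbf z\cdot\mathbf x(m)\big],
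\]
with independent standard Gaussian vectors $\mathbf g\in\mathbb R^P$ and $\mathbf z\in\mathbb R^{2N}$. The convex Gaussian min-max theorem \cite{gordon,toh} states that, for $t>0$,
\[
\prob(D<t)\le2\,\prob(D'\le t),\qquad \prob(D>t)\le2\,\prob(D'\ge t).
\]
For $\cR=\emptyset$, the minimization in $D'$ separates as in \eqref{Delta}, with $\lambda$ confined to a compact interval. The law of large numbers gives $D'/(N\sqrt{\rho/2})\to\Delta(\alpha)$ in probability. A nonempty $\cR$ changes this ratio by $O(\gamma)$ w.h.p.

So in the Gaussian model $r=0$ w.h.p.\ if $\alpha<\alpha_c$ and $\gamma$ is small, and $|r|^2\ge cPV$ w.h.p.\ if $\alpha>\alpha_c$ and $\cR=\emptyset$. The first two paragraphs transfer these facts to the claimed statements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mf}]
We start with the values of $\tau$. Since $W(1)\ge cV$, \eqref{conc} gives $I(1)\ge cV$. Thus $\tau=\infty$ if $V/\ln N\to\infty$. If all $h_i=1$ and $V=O(\ln N)$, then $k_0=N^{1/2+o(1)}$, and $\psi_1(\lambda)=V(1-e^{-\lambda})+o(1)$ for fixed $\lambda$. With \eqref{basic}, this gives $\tau=v+\frac12$.

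One always has $I(k_0)=I(1)$. So Proposition~\ref{prop:C} covers $\tau<1$, and Lemma~\ref{lem:approx} covers $\alpha>\alpha_c$.

Now let $\alpha<\alpha_c$ and $\tau>1$. Since $k_0\le\sqrt N$ and $I(1)\le2V$, we have $V\ge cL$. Passing to subsequences, either $V/L\to\infty$ or $V\asymp L$. Fix $\zeta\in(0,1/4)$. Put $k_3=0$ in the first case and $k_3=\lfloor N^{1-3\zeta}\rfloor$ in the second.

\emph{From approximate to exact cancellation.} The constants in this step do not depend on $\zeta$. Take $\gamma>0$ small, and choose a set $\cR$ of $\lfloor\gamma N\rfloor$ agents with $\varphi_i,h_i\ge c$. Let $n=\lceil1/\rho\rceil$, and let $\hat u$ be $u$ with its $n$ largest components, in absolute value, set to zero. We claim that
\begin{equation}\label{gauge}
\E\,\Xi_\cR(u)\ge c_1\mathcal N(u),\qquad\text{where}\quad \mathcal N(u)=V\|u\|_{[n]}+\sqrt{NV}\,|\hat u|\ge c\sqrt V\|u\|_1 .
\end{equation}
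The first term of $\mathcal N$ is controlled by \eqref{mean}. If $\|\hat u\|_\infty>\sqrt\rho\,|\hat u|$, then $|\hat u|\le\sqrt\rho\,\|u\|_{[n]}$, and the second term is at most $C$ times the first. Otherwise Jensen's inequality and \eqref{holder}, applied to $\xi_i\cdot\hat u$, give $\E|\xi_i\cdot u|\ge c\sqrt\rho\,|\hat u|$ for $i\in\cR$. Since $V\asymp\rho N$, this proves \eqref{gauge}.

Let $T=\{u:\mathcal N(u)+ML\|u\|_{[k_3]}\le1\}$, and let $F_0$ be the part of $F$ due to agents outside $\cR$. Write
\[
\E\,\Xi_\cR-F=\big[-\tfrac12F_0-\Omega_\cR\cdot u\big]+\big[-\tfrac12F_0+\E\,\Xi_\cR-\Xi_\cR\big],
\]
take expected suprema over $T$, and apply \eqref{contr} to the second bracket. Each bracket then equals $-\frac12$ times the support function of a modified system, with $(d_i,d_i')=(2,0)$ or $(0,4h_i)$. That support function is at least $r\cdot u$, for the vector $r$ of that system.

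Let $r_\#$ be the $(k_3+1)$-th largest of the numbers $|r^\mu|$. Separating the $k_3$ largest components of $r$, we find
\[
\sup_{u\in T}|r\cdot u|\le\frac{\|r\|_\infty}{ML}+\frac{r_\#}V+\frac{|r|}{\sqrt{NV}} .
\]
The first and last terms have mean $o(1)$ by Lemma~\ref{lem:approx}. By \eqref{tail} and Markov's inequality for the number of large components, $\E r_\#\le C(\sqrt{VL'}+L')$, where $L'=\ln[eP/(k_3+1)]$. Therefore
\[
\E\sup_T[\E\,\Xi_\cR-F]\le C\sqrt\zeta+o(1).
\]
The supremum is nonnegative, so it is at most $c_1/2$ with probability at least $1-C\sqrt\zeta-o(1)$. On this event, homogeneity and \eqref{gauge} give
\begin{equation}\label{bulk}
F(u)\ge c\sqrt V\|u\|_1-CML\|u\|_{[k_3]}\quad\text{for all }u .
\end{equation}
If $V/L\to\infty$, this already implies efficiency.

\emph{Logarithmic volume.} Let $V\asymp L$. Then $M\asymp L$, $K=1$ and $f_i\le CL/N$. In particular $I(k)=I(1)$ for $k\le k_2=N^{1-\zeta}$. Choose $\eps\le\zeta/3$ with $1+5\eps<\tau$. Then \eqref{hyp} holds with $k_1=k_0$, and Proposition~\ref{prop:B} provides a set $S_0$.

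Let $u$ vanish on $S_0$. Write $u=u'+u''$, where $u'$ consists of the $k_4=\lfloor N^{1-2\zeta}\rfloor$ largest components. The vector $u'$ is admissible. All agents are slow at scale $k_4$, so those with $\xi_i\cdot u'\ne0$ are recruited by step $k_4$. For them we use $|\xi_i\cdot u|\ge|\xi_i\cdot u'|-|\xi_i\cdot u''|$. Lemma~\ref{lem:coll} and summation by parts give
\[
F(u)\ge F(u')+F(u'')-2\sum_j|u^{\mu_j}|R_j\ge F(u')+F(u'')-C\|u\|_1 .
\]
Apply Proposition~\ref{prop:B}(i) to $u'$ and \eqref{bulk} to $u''$. Since $\|u''\|_{[k_3]}\le(k_3/k_4)\|u'\|_1$, we obtain $F(u)\ge c\sqrt V\|u\|_1$ for large $N$. The game is efficient by Proposition~\ref{prop:B}(ii).

In both cases the probability of inefficiency is at most $C\sqrt\zeta+o(1)$. Let $\zeta\to0$.
\end{proof}

\section{Zipf frequency distribution}

Finally, let
\begin{equation}\label{zipf}
f_i=\min\{1,v/i\},\qquad h_i=h\qquad(1\le i\le N),
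\end{equation}
with fixed $v>0$ and $h\in(0,1]$. The volume is $V=v\ln N+O(1)$. Evaluated formally on these frequencies, the mean-field formula \eqref{ac} predicts a capacity of order $N/\ln N$. The true capacity is smaller by a power of $N$.

For $t\ge0$ and $x\in[0,1]$, define
\begin{gather*}
\theta_0(t)=2v(1-e^{-ht}\cosh t),\qquad \theta_1(t)=1-2v(\cosh t-1),\\
\Theta(x)=\sup_{t\ge0}\big[(1-x)\theta_0(t)+x\theta_1(t)\big].
\end{gather*}
The function $\Theta$ is convex and continuous, and $\Theta(1)=1$. Its minimum can be found explicitly. Both $\theta_0$ and $\theta_1$ are concave. The first increases up to $t_h=\operatorname{artanh}h\in(0,\infty]$, and the second decreases. They cross once, at the root $t_*$ of
\[
2v(1-e^{-ht})\cosh t=1 .
\]
Let $t_c=\min\{t_*,t_h\}$ and
\begin{equation}\label{crit}
\theta_c=\theta_0(t_c)\in(0,1),\qquad x_c=\frac{\theta_0'(t_c)}{\theta_0'(t_c)-\theta_1'(t_c)}\in[0,1).
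\end{equation}
At $t=t_c$ the bracket defining $\Theta(x)$ is at least $\theta_c$, with equality for $x=x_c$. It is stationary at $t_c$ exactly when $x=x_c$. So $x_c$ is the unique minimizer of $\Theta$, and $\Theta(x_c)=\theta_c$. For $\theta\in(\theta_c,1)$, let $x(\theta)$ be the unique root of $\Theta(x)=\theta$ in $(x_c,1)$.

\begin{theorem}\label{thm:zipf}
For the population \eqref{zipf}, let $\ln P/\ln N\to\theta>0$.
\begin{itemize}
\item[(i)] The game is efficient w.h.p.\ if $\theta<\theta_c$, and inefficient w.h.p.\ if $\theta>\theta_c$.
\item[(ii)] Let $\theta_c<\theta<1$. With error terms that vanish in probability,
\[
\sum_\mu\langle A|\mu\rangle^2=N^{x(\theta)+o(1)},\qquad \#\{\mu:|\langle A|\mu\rangle|\ge1\}=N^{x(\theta)+o(1)} .
\]
Moreover, $\sum_{i\le N^{x(\theta)}}f_im_i^2=o(1)\ln N$, uniformly over all $m\in[-h,h]^N$ with $\mathbf A(m)=\mathbf A_*$.
\item[(iii)] One has $x(\theta)<\theta$, and $x(\theta)\downarrow x_c$ as $\theta\downarrow\theta_c$. The limit $x_c$ is positive if and only if
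\begin{equation}\label{tri}
2v\Big[1-\Big(\frac{1-h}{1+h}\Big)^{h/2}\Big]>\sqrt{1-h^2},
\end{equation}
which always holds for $h=1$.
\end{itemize}
\end{theorem}

\begin{proof}
Put
\[
\Psi(x,t)=(1-x)\theta_0(t)-2vx(\cosh t-1),\qquad J(x)=\sup_t\Psi(x,t)=\Theta(x)-x .
\]
For $x<1$ we have $J(x)>0$, because $\partial_t\Psi(x,0)>0$. This gives $x(\theta)<\theta$. Also $x_c>0$ means $t_*<t_h$, which is \eqref{tri}. Since $\Theta$ is continuous and strictly increasing on $[x_c,1]$, (iii) follows.

For bounded $t$, \eqref{phi} with $\lambda=2t$ gives
\[
-\ln\phi_i=2f_i(1-e^{-tw_i}\cosh t)+O(f_i^2).
\]
Here $w_i(k)=h$ for $i\ge vk$, while $\sum_{i<vk}f_iw_i(k)=O(1)$. For $k=N^x$ it follows that $\psi_k(2t)=\Psi(x,t)\ln N+O(1)$, uniformly in $x\in[0,1]$ and bounded $t$. By \eqref{trunc},
\begin{equation}\label{unif}
\ln k+I(k)=[\Theta(x)+o(1)]\ln N\quad\text{uniformly in }x\in[0,1].
\end{equation}
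For $k>N$ the left side exceeds $\ln N$. Also $k_0=O(1)$. Hence $\Lambda/\ln N\to\theta_c$, and (i) follows from Theorem~\ref{thm:main}.

For the upper bounds in (ii), write $x=x(\theta)$ and fix $x'\in(x,1)$. By \eqref{unif}, \eqref{hyp} holds for small $\eps$ with $k_1=N^{x'}$ and $k_2=\infty$. Proposition~\ref{prop:A} and \eqref{dual} give
\[
|\mathbf A_*|^2\le CM\|\mathbf A_*\|_{[\kappa]}\le CM\sqrt{k_1}\,|\mathbf A_*| .
\]
Since $M=O(\ln N)$, letting $x'\downarrow x$ bounds both quantities in (ii) by $N^{x+o(1)}$.

For the lower bounds, fix $x'\in(x_c,x)$ and let $n=\lfloor N^{x'}\rfloor$. Define
\[
X^\mu(m)=\Omega^\mu+\sum_{i\le n}m_i\xi_i^\mu+h\sum_{i>n}|\xi_i^\mu|\ \ge\ \mathbf A^\mu(m),\qquad Q(m)=\frac1{\ln N}\sum_{i\le n}f_im_i^2 .
\]
Both depend only on $m_1,\dots,m_n$. An agent $i\le n$ contributes the factor
\[
1+2f_i[\cosh t\cosh(tm_i)-1]+O(f_i^2)
\]
to $\E e^{-2tX^\mu(m)}$. Hence, uniformly in $m$ and bounded $t$,
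\[
-\ln\E e^{-2tX^\mu(m)}\le\big[\Psi(x',t)-t^2Q(m)\big]\ln N+O(1).
\]
The left side is concave in $t$, and it starts from zero with nonnegative slope. As $x'>0$, it is below $-\ln N$ at a large constant $t$. So \eqref{tilt} applies with $b=(\ln N)^{3/4}$ and a bounded $\lambda$, the tilted variance being $O(\ln N)$. Uniformly in $m$,
\[
\prob\big(X^\mu(m)\le-2\big)\ge N^{-J(x',Q(m))-o(1)},\qquad J(x',q):=\max_t\big[\Psi(x',t)-qt^2\big].
\]

The number of patterns with $X^\mu(m)\le-2$ is binomial. Its mean is at least $N^{x'+c}$, because $\theta-J(x')>x'$. It therefore falls below half its mean with probability at most $\exp(-N^{x'+c}/8)$. We take a union bound over a grid of $(2n+1)^n$ points of mesh at most $1/n$ in $[-h,h]^n$. Rounding to the grid changes $X^\mu$ by at most $1$ and $Q$ by $o(1)$. Thus w.h.p., for all $m$ simultaneously,
\begin{equation}\label{count}
\#\{\mu:\mathbf A^\mu(m)\le-1\}\ge N^{\theta-J(x',Q(m))-o(1)}\ge N^{x'} .
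\end{equation}
Letting $x'\uparrow x$ gives both lower bounds.

Lastly, fix $q>0$. Since $J(x)>0$, we have $J(x,q)<J(x)=\theta-x$. By continuity, $\theta-J(x',q)>x$ for $x'$ close to $x$. If $\mathbf A(m)=\mathbf A_*$, then \eqref{count} and the upper bound force $Q(m)<q$. The agents with $n<i\le N^x$ have total frequency $[v(x-x')+o(1)]\ln N$. Letting $x'\uparrow x$ and then $q\downarrow0$ completes the proof.
\end{proof}

For deterministic agents, or with additive noise, the exponents \eqref{crit} are algebraic in $v$. If $y\in(0,1)$ solves $v(1-y)(1+y^2)=y$, then
\[
\theta_c=v(1-y^2),\qquad x_c=\frac{2y^3}{1-y^2+2y^3}.
\]
For $f_i=1/i$ this gives $\theta_c\simeq0.675$ and $x_c\simeq0.354$. Such a population keeps about $N^{0.675}$ patterns unpredictable. With any larger exponent $\theta<1$, at least $N^{0.35}$ patterns carry a bias of a whole order.

\section{Summary and discussion}

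We have shown that, whenever it diverges, the single quantity $\Lambda$ of \eqref{Lambda} gives the logarithm of the capacity of the CMG to leading order. This holds for the on-line and batch dynamics and for any initial preferences. For a fixed bounded frequency distribution, the phase diagrams of \cite{dm} are exact. They extend to correlated frequencies and learning rates, a case proposed there for further study. For deterministic agents they survive dilution down to $\frac12\ln N$ orders per round, and no further.

Zipf's law gives a different answer to the question raised in \cite{mp}. The division into regular and occasional traders is now set by the market itself. In the inefficient phase, the first $N^{x(\theta)}$ agents supply a fraction $x(\theta)$ of the volume. On average over that volume they use their two strategies equally, by Theorem~\ref{thm:zipf}(ii). This suggests a simple reading of the jump in the exponent. Each predictable pattern ties up more of the frequent traders, which leaves fewer agents free to correct the remaining patterns. Multiplicative noise removes the jump when \eqref{tri} fails.

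Several questions remain. Theorem~\ref{thm:main} does not resolve subleading factors in the capacity, so the width of the Zipf transition is unknown. We have counted the patterns whose bias is at least one order, but not those with a smaller nonzero bias. We have also dealt only with time-averaged bids. The volatility and the relaxation times of thin and Zipf markets require a finer analysis of the dynamics.

\end{document}
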